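# The Time Complexity of Approximating Probabilistic k-Median in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assigned probabilistic $k$-median problem, each input item is a probability distribution and pays its expected distance to a single center. For planar inputs of size $N$, arbitrary $k$ and every fixed $\gamma>0$, we give a randomized $(1+\varepsilon)$-approximation running in time $2^{O(\varepsilon^{-4/3-\gamma})}N^{O(1)}$. Time $2^{O(\varepsilon^{-4/3+\gamma})}N^{O(1)}$ is impossible unless 3-SAT with $m$ clauses can be solved in randomized time $2^{m^{1-\Omega(1)}}$, even if every item has just two equally likely locations. For ordinary points the exponent is known to be at most $1$. Under this assumption, uncertainty therefore makes planar clustering strictly harder.

## 1 Introduction

A data item is often known only up to a list of possible locations and their probabilities. If it must be put into a cluster before its location is revealed, its natural cost is its expected distance to the center of that cluster. Minimizing the sum of these costs is the *assigned probabilistic $k$-median problem*.

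Lammersen, Schmidt and Sohler [14] showed that in general metric spaces this problem reduces to ordinary $k$-median, by way of the earth mover distance. They also pointed out that the reduction destroys Euclidean structure. For Euclidean inputs they constructed coresets directly and obtained an approximation scheme with superpolynomial running time. This leaves a basic question: can uncertain Euclidean data be clustered as quickly as certain data?

In this paper, we answer the question for the plane. Under a hypothesis that follows from the randomized Exponential Time Hypothesis (ETH), the answer is no, and we determine the exact exponent of $1/\varepsilon$.

### 1.1 Related Work

**Clustering Uncertain Data.** The problem is due to Cormode and McGregor [7], who gave constant-factor approximations. After the coresets of [14], Ding and Xu [8] obtained a $(1+\varepsilon)$-approximation in polynomial time for constant $k$. Driemel, Höckendorff, Psarros, Sohler and Yue [10] recently gave near-linear-time schemes for $k$-median when only the clients, or only the candidate centers, have bounded doubling dimension. Together with the earth mover reduction and a discretization of the centers, this yields a scheme for our problem in fixed dimension. It does not determine the dependence on $\varepsilon$.

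**Clustering Certain Data.** Approximation schemes in fixed dimension $d$ go back to Arora, Raghavan and Rao [2] and Kolliopoulos and Rao [13]. Cohen-Addad, Feldmann and Saulpic [5] reached near-linear time in doubling metrics. Cohen-Addad, Karthik C. S., Saulpic and Schwiegelshohn [6] achieved time $2^{\tilde O(\varepsilon^{-(d-1)})}n\operatorname{polylog}n$ for $n$ points in $\mathbb R^d$. For finite candidate sets they proved a lower bound of $2^{\Omega(\varepsilon^{-(d-1)})}$ under Gap-ETH. We know of no stronger lower bound for uncertain points in fixed dimension.

**Points and Lines.** Take points in the unit square with a line through each, such that every line is at distance at least $\delta$ from all the other points. In their work on Heilbronn's triangle problem, Cohen, Pohoata and Zakharov [4] proved that there are at most $\delta^{-3/2-o(1)}$ points. Pohoata [17], building on Hunter, Pohoata, Verstraëte and Zhang [11], matched this bound using totally real number fields. We need the analogous problem for thin ellipses, and we use the methods of both [4] and [17].

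### 1.2 Our Contribution

Let $k$ be part of the input, let $N$ be the input length, and fix $\gamma>0$. The following two results hold in the plane, both for unrestricted centers and for a given finite set of candidates.

- A randomized algorithm finds a $(1+\varepsilon)$-approximation in time $2^{O(\varepsilon^{-4/3-\gamma})}N^{O(1)}$ (Theorem 15).
- Under Hypothesis 4 on the hardness of 3-SAT, no algorithm does so in time $2^{O(\varepsilon^{-4/3+\gamma})}N^{O(1)}$, even for two-point distributions (Theorem 20).

For finite candidate sets in fixed dimension $d\ge3$, the same hypothesis places the exponent between $d-2/3$ and $d$ (Corollary 22). This again exceeds the exponent $d-1$ for certain data.

The number $4/3$ comes from a geometric question. Given points in a unit square, we want to select a few *hubs* among them, so that every point can reach every distant target through a hub with detour at most $\tau$. If hubs may be placed freely, then $O(\tau^{-1/2})$ suffice, as in Steiner spanners [15]. We prove unconditionally that, for hubs chosen among the points, the worst-case answer is $\tau^{-4/3\pm o(1)}$ (Theorem 11 and Corollary 21). By Ptolemy's inequality, a hub set of the centers preserves the cost of every distant uncertain point. A dynamic program therefore only needs to pass hubs between subproblems.

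The upper bound on hubs follows the multiscale framework of [4]. Their incidence theorem does not apply directly, because we need an incidence on a prescribed side of a point and far from it. We obtain one from a lemma on Lipschitz functions. For the lower bound, we nest Pohoata's construction at several scales and turn it into a drawing of a high-dimensional grid. A formula can then be routed through this grid.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. The dimension $d$ is fixed.

**Definition 1** (Probabilistic $k$-Median [7, 14]). *The input consists of $k\in\mathbb N$ and finitely many nodes. Node $i$ has a weight $w_i>0$ and a finitely supported random location $Z_i\in\mathbb R^d$. Put*
$$f_i(c):=\mathbf E|Z_i-c|,\qquad f_i(C):=\min_{c\in C}f_i(c),\qquad \operatorname{cost}(C):=\sum_i w_if_i(C).$$
*The task is to minimize $\operatorname{cost}(C)$ over sets $C\subseteq\mathcal C$ with $1\le|C|\le k$. In the continuous version $\mathcal C=\mathbb R^d$. In the discrete version $\mathcal C$ is a finite set given in the input.*

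If a node is realized with probability less than one, that probability is absorbed into its weight. All input numbers are rational, $N$ is their total bit length, and OPT is the optimal cost. We suppress the routine rounding of square roots and random shifts to polynomially many bits.

The *excess* of a point $s$ over a segment $pq$ is
$$\operatorname{exc}(s;p,q):=|p-s|+|s-q|-|p-q|.$$

**Lemma 2.** *For every node $i$ and all points $p\ne q$ and $s$,*

(a) $|f_i(p)-f_i(q)|\le|p-q|\le f_i(p)+f_i(q)$,

(b) $f_i(s)\le\big(1+\operatorname{exc}(s;p,q)/|p-q|\big)\max\{f_i(p),f_i(q)\}$.

*Proof.* Take expectations in the triangle inequality and in Ptolemy's inequality $|Z_i-s|\,|p-q|\le|Z_i-p|\,|s-q|+|Z_i-q|\,|s-p|$. □

We also use the following elementary facts.

**Observation 3.**

(a) *The excess is 2-Lipschitz in each argument.*

(b) *If $\varphi$ is the angle between $s-p$ and $q-p$, and $h$ is the distance from $s$ to the line $pq$, then $\operatorname{exc}(s;p,q)\ge|s-p|(1-\cos\varphi)\ge h^2/(2|s-p|)$.*

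(c) *If $\operatorname{exc}(s;p,q)\le\tau\le|p-q|$, then $s$ is within distance $\sqrt{\tau|p-q|}$ of the segment $pq$.*

(d) *For vectors $a\neq0$ and $b$, we have $|a+b|\le|a|+\langle a,b\rangle/|a|+|b|^2/(2|a|)$.*

Our running-time lower bounds use the next assumption. Randomized ETH implies it, by the sparsification lemma [12], but ETH itself is not needed.

**Hypothesis 4.** *For no $\gamma>0$ can a bounded-error randomized algorithm decide 3-SAT with $m$ clauses in time $2^{O(m^{1-\gamma})}$.*

## 3 Hub Sets

**Definition 5** (Hub Set). *Let $P$ be a finite subset of an axis-parallel cube of side $\lambda$. A set $S\subseteq P$ is a $\tau$-hub set if, for every $p\in P$ and every $q$ with $|p-q|\ge4\lambda$, some $s\in S$ satisfies $\operatorname{exc}(s;p,q)\le\tau\lambda$.*

A $(\tau\lambda/2)$-net of $P$ is a $\tau$-hub set of size $O(\tau^{-d})$. In this section we lower the planar exponent from $2$ to $4/3+o(1)$.

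### 3.1 Free Sets of Flags

A *flag* $\omega=(X,Y,\Theta)\in[0,1]^2\times[-1,1]$ is a point together with the line of slope $\Theta$ through it. For two flags, put
$$\operatorname{off}(\omega,\omega'):=Y'-Y-\Theta(X'-X).$$

**Definition 6** (Free Set). *A set of flags is $\tau$-free if all distinct $\omega,\omega'$ in it with $X'\ge X$ satisfy*
$$|\operatorname{off}(\omega,\omega')|>\tau+\sqrt{\tau(X'-X)}.$$

The points of a $\tau$-free set are $\tau/2$-separated, so there are $O(\tau^{-2})$ of them.

**Lemma 7.** *If every $\tau$-free set has at most $H$ flags, then every finite subset of a square has a $3\tau$-hub set of size at most $4H$.*

*Proof.* Scale the square to $[0,1]^2$. By symmetry, it suffices to select $H$ hubs for the targets $q$ for which $q-p$ points to the right with slope in $[-1,1]$.

Process the points by decreasing first coordinate. Select $p=(X,Y)$ if there is a slope $\Theta\in[-1,1]$ such that every previously selected point satisfies the inequality of Definition 6 with respect to $(X,Y,\Theta)$. The selected points with these slopes form a $\tau$-free set.

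Suppose $p$ was not selected, and let $q$ be a target. Then some selected $s$ lies at horizontal distance $a\in[0,1]$ to the right of $p$, and at vertical distance at most $\tau+\sqrt{\tau a}$ from a point $p^*$ of the segment $pq$. We have $|p^*-p|\ge a$ and $|p^*-q|\ge2$.

Move $s$ vertically by at most $\tau$ to a point $s'$ with $|s'-p^*|\le\sqrt{\tau a}$. If $a=0$, then $s'=p$. Otherwise, apply Observation 3(d) to $s'-p$ and $s'-q$. The linear terms cancel, so $\operatorname{exc}(s';p,q)\le\tau/2+\tau/4$. In both cases $\operatorname{exc}(s;p,q)\le3\tau$. □

### 3.2 A Lemma on Lipschitz Functions

Let $\Omega:=[0,\infty)^2$. For $g:\Omega\to\mathbb R$ define
$$E_g(z,s):=g(z+(s,0))+g(z+(0,s))-2g(z).$$
The next lemma finds a small square on which $g$ is almost linear, while retaining control of $E_g$ at the larger scales. It uses the principle that an almost maximal slope forces almost linear behavior, known from the work of Preiss [18].

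**Lemma 8.** *Let $g:\Omega\to\mathbb R$ be Lipschitz and let $s_0>0$. Suppose that $g(0)=0$ and that $g(w)\ge0$ whenever $w_1+w_2\le s_0$. For all $\chi,\eta\in(0,1)$ there are a rational point $z\in\Omega$, a rational $t$ with $0<t<\min\{\eta,s_0\}$, and $p\in\mathbb R^2$ such that*

(a) $|g(z+w)-g(z)-\langle p,w\rangle|\le\eta t$ *for all* $w\in[0,t]^2$,

(b) $E_g(z,s)\ge-\chi s$ *for all* $s\in[t,s_0]$.

*Proof.* It suffices to find real $z$ and $t$, since we can start from smaller $\chi,\eta$ and perturb. Let $L\ge1$ be a Lipschitz constant of $g$. Put $\varrho:=\chi/4$ and $\mathbf r:=(R,R)$ with $R:=9L^2/\varrho$.

Call $z\in\Omega$ *good* if $\inf_{0<s\le s_0}E_g(z,s)/s>-\chi$. Call $p$ *admissible* if $p_1+p_2\ge-\chi$ and, at some good $z$,
$$g(z+w)\ge g(z)+\langle p,w\rangle-o(|w|)\qquad(w\to0,\ w\in\Omega).$$
The vector $0$ is admissible. An admissible $p$ has $p_1,p_2\le L$, and hence $|p|\le3L$. Let $\mu$ be the supremum of $|p+\mathbf r|$ over admissible $p$.

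Let $\vartheta>0$ be small in terms of $L,\chi,\eta$. Choose an admissible $p$, with its good point $z$, such that $P:=p+\mathbf r$ satisfies $|P|\ge\max\{|\mathbf r|,\mu-\vartheta^2\}$. Expanding $|P|^2\ge|\mathbf r|^2$ gives $p_1+p_2\ge-\varrho$. The function
$$h(w):=g(z+w)-g(z)-\langle p,w\rangle$$
is $4L$-Lipschitz. For some $r_0\in(0,s_0)$, it satisfies $h(w)\ge-\vartheta^2|w|$ on $\Omega_0:=\{w\in\Omega:|w|\le r_0\}$. Since $z$ is good, we can fix $0<r<\min\{r_0/8,\eta\}$ so small that
$$\min_{r_0/2\le s\le s_0}E_g(z+w,s)/s>-\chi\qquad\text{for all }w\in\Omega\text{ with }|w|\le4r.\tag{1}$$

Define the $\varrho$-Lipschitz function
$$H(v):=\min_{w\in\Omega_0}\big(h(w)+\varrho|v-w|\big),\qquad v\in\mathbb R^2.$$
Let $|v|<r$, and let $w$ attain the minimum. Comparison with $w=0$ gives $|w|\le4r$. By minimality, $h(w+w')\ge h(w)-\varrho|w'|$ for $w'\in\Omega$ with $|w'|\le r_0/2$. Thus $E_g(z+w,s)\ge-3\varrho s$ for $s\le r_0/2$. By (1), the point $z+w$ is good.

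If $H$ has gradient $q$ at $v$, then for small $w'\in\Omega$,
$$h(w+w')-h(w)\ge H(v+w')-H(v)=\langle q,w'\rangle-o(|w'|).$$
Since $|q|\le\varrho$, the vector $p+q$ is admissible, and so $|P+q|\le\mu$. By Rademacher's theorem, $v\mapsto H(v)+\langle P,v\rangle$ is therefore $\mu$-Lipschitz on the disc $|v|<r$. As $H(0)\le0$, on this disc
$$H(v)\le\vartheta^2r+|P||v|-\langle P,v\rangle.$$

Put $v_0:=rP/(2|P|)\in\Omega$ and $t:=\vartheta r$, and let $v\in v_0+[0,t]^2$. Observation 3(d) gives $H(v)\le O(\vartheta^2r)$, where constants depend only on $L$ and $\chi$. The minimizer $w$ has $h(w)\ge-4\vartheta^2r$. Hence $|v-w|=O(\vartheta^2r)$, and
$$-\vartheta^2r\le h(v)\le h(w)+4L|v-w|\le O(\vartheta^2r).$$
So $|h|=O(\vartheta t)$ on this square, which proves (a) at the point $z+v_0$.

For $t\le s\le r_0/2$ we obtain
$$E_g(z+v_0,s)\ge-\varrho s-2\vartheta^2(s+r)-O(\vartheta t)\ge-\chi s.$$
For larger $s$, statement (b) follows from (1). □

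### 3.3 Analysis of the Construction

We use the high-low inequality of Cohen, Pohoata and Zakharov.

**Lemma 9** ([4, Theorem 1.7]). *There is a function $\phi:\mathbb R\to[0,1]$, equal to $1$ on $[-2/5,2/5]$ and to $0$ outside $[-3/5,3/5]$, with the following property. Let $\mathcal P$ be a finite multiset of points in $[-1,1]^2$ and $\mathcal L$ a finite multiset of lines meeting this square. Put*
$$J(r):=\frac1r\sum_{p\in\mathcal P,\ \ell\in\mathcal L}\phi\big(\operatorname{dist}(p,\ell)/r\big).$$
*Then, for $0<r<1$,*
$$|J(r)-J(r/2)|=O\Big(\sqrt{|\mathcal P|\,|\mathcal L|\,M_{\mathcal P}(r)M_{\mathcal L}(r)\,r^{-3}}\Big).$$
*Here $M_{\mathcal P}(r)$ is the largest number of points in a disc of radius $r$. Likewise, $M_{\mathcal L}(r)$ is the largest number of lines whose angle and distance from the origin are within $r$ of prescribed values.*

By scaling, the lemma holds in any square of constant size. It also holds when all points and lines carry a common mass in place of $1$.

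**Lemma 10.** *For every $\kappa>0$ and all sufficiently small $\tau$, a $\tau$-free set has at most $\tau^{-4/3-\kappa}$ flags.*

*Proof.* We may assume that $\kappa<1$ is rational. Suppose there are larger $\tau$-free sets $\mathcal F$ along a sequence $\tau\to0$. All $o(1)$ terms refer to this sequence.

**Cells and boxes.** For $z=(x,y)\in\Omega$, partition the flags into *cells of type $z$* as follows. Cut $X$ into intervals of length $\tau^x$ and $\Theta$ into intervals of length $\tau^y$. With $\Theta_0$ the left end of the $\Theta$-interval, cut $Y-\Theta_0X$ into intervals of length $\tau^{x+y}$.

A *box of type $z$* around $\omega$ is the set of all $\omega'$ with
$$|X'-X|\le b\tau^x,\qquad|\Theta'-\Theta|\le b\tau^y,\qquad|\operatorname{off}(\omega,\omega')|\le b\tau^{x+y},$$
where $b$ is a constant. Each cell lies in a box of its type, with $b=2$, around any of its flags.

Let $a,a'\ge0$. Fix an $X$-interval and a $\Theta$-interval of type $z+(a,a')$. Over these intervals, $Y-\Theta_0X$ varies by $O(\tau^{x+y})$ inside a box of type $z$. This gives two facts.

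- **(B1)** A box of type $z$ meets $O(\tau^{-2a-2a'})$ cells of type $z+(a,a')$. They all lie in a box of type $z$ with a larger constant.
- **(B2)** The part of such a box over an $X$-interval of length $O(\tau^{x+a})$ meets $O(\tau^{-a})$ cells of type $z+(a,0)$.

**Uniformization.** Let $\Gamma$ be a finite set of types and put $\Pi:=(1+\log_2|\mathcal F|)^{|\Gamma|}$. By pigeonholing, there are numbers $m_z$ and at least $|\mathcal F|/\Pi$ flags whose cell of each type $z\in\Gamma$ contains between $m_z$ and $2m_z$ members of $\mathcal F$. Keep only these flags. They occupy at most $|\mathcal F|/m_z$ cells of type $z$.

Now repeatedly empty any cell of a type $z\in\Gamma$ that has fewer than $m_z/(2\Pi|\Gamma|)$ remaining flags. This deletes at most $|\mathcal F|/(2\Pi)$ flags. Afterwards, nonempty cells of the same type have equal sizes up to a factor $4\Pi|\Gamma|$.

Let $\Gamma$ exhaust the rational types so slowly that $\Pi|\Gamma|=\tau^{-o(1)}$, and call the remaining set $\mathcal F$ again. It has at least $\tau^{-4/3-\kappa+o(1)}$ flags. Along a subsequence, the number of nonempty cells of each rational type $z$ is $\tau^{-F(z)+o(1)}$ for some number $F(z)$. We have $F(0)=0$, and (B1) gives
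$$0\le F(z+(a,a'))-F(z)\le2a+2a'.\tag{2}$$
So $F$ extends to a Lipschitz function on $\Omega$.

A nonempty cell of rational type $z$ has $|\mathcal F|\tau^{F(z)+o(1)}$ flags. A box of any type $z$ has at most $|\mathcal F|\tau^{F(z)-o(1)}$ flags. This bound is uniform over bounded sets of types, as one sees by rounding $z$ down to a fine rational grid.

**Choosing a type.** Suppose $x+2y=1$. Two flags in a cell of type $(x,y)$ with $X'\ge X$ satisfy
$$|(\Theta-\Theta_0)(X'-X)|\le\tau^y\sqrt{\tau^x(X'-X)}=\sqrt{\tau(X'-X)}.$$
By freeness, their values of $Y-\Theta_0X$ differ by more than $\tau$. The cell therefore holds $O(\tau^{x+y-1})=O(\tau^{-y})$ flags, and
$$F(x,y)\ge\tfrac43+\kappa-y=\tfrac43x+\tfrac53y+\kappa.$$

Put $p_0:=(\frac43+\frac\kappa2,\frac53+\frac\kappa2)$. Its coordinates sum to $3+\kappa$. The function $F-\langle p_0,\cdot\rangle$ vanishes at $0$. For some $\sigma>0$, it is positive on the part of $\Omega$ where $1\le x+2y\le1+2\sigma$. Its minimum over the triangle $x+2y\le1+2\sigma$ is thus attained at a point $z_0=(x_0,y_0)$ with $x_0+2y_0<1$. Put
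$$s_0:=(1-x_0-2y_0)/2+\sigma.$$

Choose a rational $\eta\in(0,\sigma)$ with $3\eta+12\eta/\kappa<\kappa/4$. Apply Lemma 8 to $g(w):=F(z_0+w)-F(z_0)-\langle p_0,w\rangle$ with $\chi=\kappa/2$. The same perturbation as in that lemma lets us take the translated point to be rational. We obtain a rational type $z=(x,y)\in z_0+\Omega$, a rational $t<\min\{\eta,s_0\}$, and numbers $\alpha,\beta$ with
$$|F(z+w)-F(z)-\alpha w_1-\beta w_2|\le\eta t\qquad(w\in[0,t]^2),\tag{3}$$
$$E_F(z,s)\ge(3+\kappa/2)s\qquad(t\le s\le s_0).\tag{4}$$
By (3) and (4), $\alpha+\beta\ge3+\kappa/2-2\eta$. By (2) and (3), $\beta\le2+\eta$. Hence $\alpha\ge1+\kappa/4$. Put
$$\rho:=\tau^t,\qquad\xi:=12\eta t/\kappa<t.$$

**Incidences at scale $\rho$.** Fix a nonempty cell of type $z$ and a flag $(\bar X,\bar Y,\bar\Theta)\in\mathcal F$ in it. Let $\mathcal B$ be the part of $\mathcal F$ in a box of type $z$ around this flag, with a sufficiently large absolute constant. Until the last paragraph of the proof, we use the coordinates
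$$\Big(\frac{X-\bar X}{\tau^x},\ \frac{Y-\bar Y-\bar\Theta(X-\bar X)}{\tau^{x+y}},\ \frac{\Theta-\bar\Theta}{\tau^y}\Big).$$
They come from an affine map of the plane, and they are bounded on $\mathcal B$.

Give each flag the mass $1/(|\mathcal F|\tau^{F(z)})$. Then $\mathcal B$ and the fixed cell both have mass $\tau^{o(1)}$. A *tube* is the part of $\mathcal F$ in a cell of type $z+(0,t)$ that shares a member of $\mathcal F$ with the fixed cell.

Let $a\in\{\xi,t\}$. By (B2) and (3), the fraction of a tube that lies over an $X$-interval of length $O(\tau^a)$ is at most
$$\tau^{(\alpha-1)a-2\eta t-o(1)}.\tag{5}$$
For $a=\xi$ this is at most $\tau^{\eta t-o(1)}$, which tends to zero.

Consider the median $X$-coordinate of each tube. By pigeonholing, some interval $[m-\tau^\xi,m]$ contains the medians of tubes of total mass at least $\tau^{\xi+o(1)}$. Call these tubes *chosen*. Define two multisets:

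- $\mathcal L$ consists of the lines of the flags in chosen tubes with $X\le m$.
- $\mathcal P$ consists of the points of the flags in $\mathcal B$ with $X\ge m+\tau^\xi$.

The mass of $\mathcal L$ is at least $\tau^{\xi+o(1)}$.

By (5) with $a=\xi$, at least a third of each chosen tube has $X\ge m+2\tau^\xi$. By (5) with $a=t$, this part meets at least $\rho^{1-\alpha+2\eta+o(1)}$ cells of type $z+(t,0)$. By (3), each of these cells has mass at least $\rho^{\alpha+\eta+o(1)}$. Its points belong to $\mathcal P$ and lie within $O(\rho)$ of every line of the tube.

Thus every line of $\mathcal L$ has point mass at least $\rho^{1+3\eta+o(1)}$ within distance $O(\rho)$. For a large constant $C$, we get
$$J(C\rho)\ge\rho^{3\eta+12\eta/\kappa+o(1)}.\tag{6}$$

**Passing to a fine scale.** Let $r=\tau^s$. The flags counted by $M_{\mathcal P}(r)$ lie in a box of type $z+(s,0)$. Those counted by $M_{\mathcal L}(r)$ lie in $O(1)$ boxes of type $z+(0,s)$. By (4),
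$$M_{\mathcal P}(r)M_{\mathcal L}(r)\le r^{3+\kappa/2}\tau^{-o(1)},$$
uniformly for $\tau^{s_0}\le r\le C\rho$. Lemma 9 now gives $|J(r)-J(r/2)|\le r^{\kappa/4}\tau^{-o(1)}$.

Summed over dyadic scales, these errors are at most $\rho^{\kappa/4-o(1)}$. By the choice of $\eta$, this is smaller than the bound (6). Hence $J(r)>0$ for some $r\le\tau^{s_0}$.

In the original coordinates, we have found flags $\omega,\omega'\in\mathcal F$ with
$$X'-X\ge\tau^{x+\xi}\qquad\text{and}\qquad|\operatorname{off}(\omega,\omega')|=O(\tau^{x+y+s_0}).$$
Freeness requires $|\operatorname{off}(\omega,\omega')|>\tau^{(1+x+\xi)/2}$. But $x+y+s_0-(1+x+\xi)/2\ge\sigma-\xi/2>0$, a contradiction. □

Lemmas 7 and 10 give the main result of this section.

**Theorem 11.** *For every $\gamma>0$ and $\tau\in(0,1)$, every finite subset of a square has a $\tau$-hub set of size $O_\gamma(\tau^{-4/3-\gamma})$.*

## 4 The Approximation Scheme

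Fix $\alpha>d-1$ such that $\tau$-hub sets of size $O(\tau^{-\alpha})$ always exist in $\mathbb R^d$. We may take $\alpha=d$ in general and $\alpha=4/3+\gamma$ in the plane. Assume that $\varepsilon$ is a sufficiently small power of $1/2$.

The use of a shifted quadtree guided by a constant-factor solution is from [5]. The idea of letting the allowed detour depend on the level of the cut is also used in [6].

### 4.1 Construction

**Step (i): candidates.** In the continuous version, we first construct a finite set $\mathcal C$. It contains every possible location $x$ of a node. For every such $x$ and every integer $h$ with $|h|\le N^{O(1)}+\log_2(1/\varepsilon)$, it also contains the points of a grid of spacing $\varepsilon2^h$ within distance $2^{h+1}$ of $x$.

To see that this suffices, take optimal centers in the convex hull of the locations. If a center $c$ has distance $D$ from the nearest location, then $f_i(c)\ge D$ for all $i$. There is a candidate within $O(\varepsilon D)+\varepsilon2^{-N^{O(1)}}$ of $c$. If $\mathrm{OPT}>0$, some center serves two distinct locations, so $\mathrm{OPT}\ge2^{-N^{O(1)}}$. If $\mathrm{OPT}=0$, the locations themselves suffice. We therefore lose only a factor $1+O(\varepsilon)$.

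From now on $\mathcal C$ is finite, $|\mathcal C|\ge k$, and OPT refers to $\mathcal C$.

**Step (ii): anchors.** Nodes and candidates form a metric space under the earth mover distance [14]. Using [3], compute an $O(1)$-approximation $\mathcal A$ with $k$ centers. If its cost is zero, return it. Otherwise, let $\ell_i$ minimize $f_i$ over $\mathcal A$, let $y_i$ minimize $f_i$ over $\mathcal C$, and put $r_i:=f_i(\ell_i)$.

Let $h_0$ be the largest integer with $2^{h_0}\sum_iw_i\le\varepsilon\operatorname{cost}(\mathcal A)$. Let $h_1$ be the smallest integer such that $2^{h_1}$ exceeds the diameter of all locations and candidates. We split costs into the dyadic pieces
$$[u]_h:=\min\{\max\{u-2^h,0\},2^h\}.$$
For $0\le u\le2^{h_1}$, they satisfy
$$u\le2^{h_0}+\sum_{h=h_0}^{h_1}[u]_h\le u+2^{h_0}.\tag{7}$$
The *anchor* $a_{ih}$ is $\ell_i$ if $r_i\le2^h/32$, and $y_i$ otherwise.

**Step (iii): certificates.** Take a uniformly shifted grid of side $2^{h_1}/\varepsilon^2$ and subdivide it dyadically. Write $|R|$ for the side of a cell $R$. Two points at distance at most $\lambda$ lie in different cells of side $2^h$ with probability at most $d\lambda/2^h$.

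Let $K$ be a sufficiently large constant times $\varepsilon^{-\alpha}$. A *certificate* $\sigma$ assigns to every cell $R$ with $|R|\ge\varepsilon2^{h_0}$ a set $\sigma(R)$ of at most $K$ descendants of side $\varepsilon^3|R|$. It is *valid* for $C$ if each listed descendant contains a point of $C$. Define
$$U_{ih}:=\min\Big\{\max_{c\in Z\cap\mathcal C}f_i(c)\ :\ Z\in\sigma(R),\ a_{ih}\in R,\ \varepsilon2^h\le|R|\le2^h/\varepsilon^2\Big\},$$
where an empty minimum is $\infty$, and put
$$\Phi(\sigma):=\sum_iw_i\Big(2^{h_0}+\sum_{h=h_0}^{h_1}[U_{ih}]_h\Big).$$

The algorithm minimizes $\Phi(\sigma)$ over all feasible $C$ and all $\sigma$ valid for $C$, and returns $C$. Validity gives $U_{ih}\ge f_i(C)$. By (7), we have $\operatorname{cost}(C)\le\Phi(\sigma)$.

### 4.2 Correctness

Fix an optimal solution $C^*$ with exactly $k$ centers. For $\ell\in\mathcal A$, let $\pi(\ell)$ be a nearest center in $C^*$, and put $D_\ell:=|\ell-\pi(\ell)|$. The following lemma is a version of the exchange step in [5].

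**Lemma 12.** *There is a random feasible solution $C'$, depending on the shift, with these properties.*

(a) *Each center of $C^*$ belongs to $C'$ with probability $1-O(\varepsilon)$.*

(b) *For every $\ell\in\mathcal A$, either $\ell\in C'$, or $\pi(\ell)\in C'$ and some cell of side at most $D_\ell/\varepsilon$ contains both $\ell$ and $\pi(\ell)$.*

*Proof.* Call $\ell$ *bad* if $D_\ell>0$ and no cell as in (b) exists. This has probability $O(\varepsilon)$.

Since $|\mathcal A|=|C^*|$, we can give every $c\in C^*$ that has $m\ge1$ preimages under $\pi$ a private set of $m-1$ centers without preimages. Suppose $b$ of the preimages of $c$ are bad. If $b<m$, delete $b$ uniformly chosen private centers. If $b=m$, delete all of them and also $c$. Finally, add all bad points of $\mathcal A$.

The result has at most $k$ centers and satisfies (b). A private center is deleted with probability at most $\mathbf E[b]/(m-1)=O(\varepsilon)$. A center with preimages is deleted only if all of them are bad. □

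We now define a certificate $\sigma$ for $C'$. Given $R$, consider each depth $j\ge0$ with $2^j\le16d/\varepsilon$. Take every descendant $Q$ at depth $j$ that is within distance $16d|Q|$ of one of the $d$ hyperplanes bisecting $R$. Choose a smallest $\min\{\varepsilon2^j,1/2\}$-hub set of $C'\cap Q$. Let $\sigma(R)$ list the cells of side $\varepsilon^3|R|$ that contain these hubs. Since $\alpha>d-1$, their number is at most
$$\sum_jO(2^{j(d-1)})\cdot O\big((\varepsilon2^j)^{-\alpha}\big)=O(\varepsilon^{-\alpha})\le K.$$

**Claim 13.** *Let $p\in C'$, $\lambda\ge\varepsilon2^{h_0}$ and $|a-p|\le\lambda$. Suppose that the smallest cell $R$ of side at least $\lambda$ containing $a$ and $p$ exists and has $|R|\le\lambda/\varepsilon$. Then for every point $q$, some member of $\sigma(R)$ contains a center $s\in C'$ such that $|s-p|\le\lambda$ and, if $|p-q|\ge\lambda/2$, also $\operatorname{exc}(s;p,q)\le\varepsilon|R|$.*

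*Proof.* Let $Q$ be the cell containing $p$ with $\lambda/(16d)<|Q|\le\lambda/(8d)$. Its depth $j$ in $R$ satisfies $2^j\le16d/\varepsilon$. Either $|R|<2\lambda$, or $a$ and $p$ lie in different children of $R$. In both cases $p$ is within $\lambda$ of a bisecting hyperplane. So $Q$ contributes its hubs to $\sigma(R)$. The claim follows from $\lambda/2\ge4|Q|$ and $\varepsilon2^j|Q|=\varepsilon|R|$. □

**Lemma 14.** $\mathbf E[\Phi(\sigma)]\le\big(1+O(\varepsilon\log(1/\varepsilon))\big)\mathrm{OPT}$.

*Proof.* Fix a node $i$ and a level $h$. Write $v:=f_i(C^*)$, $r:=r_i$ and $a:=a_{ih}$. We apply Claim 13 only with $\varepsilon2^h\le\lambda\le4\cdot2^h$. Its cell $R$ then occurs in the definition of $U_{ih}$, and so
$$U_{ih}\le f_i(s)+d\varepsilon2^h.\tag{8}$$

*Case 1: $2^h\ge32(v+r)$.* Here $a=\ell_i$, and Lemma 2(a) gives $D_a\le v+r\le\lambda:=2^h/32$. By Lemma 12(b), Claim 13 always applies, with $p=a$ or $p=\pi(a)$. We get $f_i(s)\le r+2\lambda\le3\lambda$. By (8), $[U_{ih}]_h=0$.

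*Case 2: $2^h<32(v+r)$.* We show that
$$\mathbf E\,[U_{ih}]_h\le[v]_h+O(\varepsilon\log(1/\varepsilon))\,2^h.\tag{9}$$
This is trivial if $v\ge2^{h+1}$. Otherwise, let $p\in C^*$ attain $v$, and put $\lambda:=\max\{|a-p|,\varepsilon2^h\}$. Since $|a-p|\le f_i(a)+v$, we have $\lambda\le4\cdot2^h$.

With probability $1-O(\varepsilon)$, we have $p\in C'$ and $|R|\le\lambda/\varepsilon$. The complementary event contributes $O(\varepsilon)2^h$ to (9). On the good event, apply Claim 13 with $q=y_i$. There are three possibilities.

- If $|p-y_i|\ge\lambda/2$, then $f_i(y_i)\le v$ and Lemma 2(b) give $f_i(s)\le v(1+2\varepsilon|R|/\lambda)$.
- If $\lambda=\varepsilon2^h$, then $f_i(s)\le v+\varepsilon2^h$.
- Otherwise $\lambda=|a-p|>2|p-y_i|$. So $a\ne y_i$, which means $a=\ell_i$ and $r\le2^h/32$. Since $|\ell_i-y_i|\le2r$, we get $\lambda\le4r$. Thus $f_i(s)\le r+2\lambda\le9r$, and $[U_{ih}]_h=0$.

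On the good event, $|R|$ takes $O(\log(1/\varepsilon))$ values. Each value contributes $O(1)$ to the expectation of $|R|/\lambda$. Since $[\cdot]_h$ is monotone and 1-Lipschitz, (9) follows from (8).

The values $2^h$ in Case 2 sum to at most $64(v+r)$. Now sum over the nodes, using (7) and $\operatorname{cost}(\mathcal A)=O(\mathrm{OPT})$. □

### 4.3 Running Time

**Theorem 15.** *For every fixed $\gamma>0$, there is a randomized algorithm for planar probabilistic $k$-median that returns a $(1+\varepsilon)$-approximation with probability at least $2/3$ in time*
$$2^{O(\varepsilon^{-4/3-\gamma})}N^{O(1)}.$$
*In any fixed dimension $d$, time $2^{\tilde O(\varepsilon^{-d})}N^{O(1)}$ suffices. Both bounds hold for the continuous and the discrete version, with $k$ part of the input.*

*Proof.* We minimize $\Phi$ by dynamic programming over the cells of side at least $\varepsilon^42^{h_0}$ that contain a candidate. There are $(N/\varepsilon)^{O(1)}$ such cells. Put $B:=3\log_2(1/\varepsilon)$. A state at a cell $Q$ specifies the number of centers in $Q$. It also specifies the lists $\sigma(R)$, where defined, for $Q$ and its $B$ nearest ancestors. There are $(k+1)2^{O(K\log^2(1/\varepsilon))}$ states per cell.

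The term $w_i[U_{ih}]_h$ is charged at the cell of side $\varepsilon2^h$ containing $a_{ih}$. The state of that cell determines the term. Validity is local too: if $Q$ is listed by its $B$-th ancestor, then its number of centers must be positive.

A leaf may open any number of its candidates. Given a state at an inner cell, the children choose their own lists independently, and their numbers of centers are combined by min-plus convolution. The at most $2^d$ top cells are combined in the same way. The total time is $2^{O(K\log^2(1/\varepsilon))}N^{O(1)}$.

The minimum of $\Phi$ is always at least OPT. By Lemma 14 and Markov's inequality, it is at most $(1+O(\varepsilon\log(1/\varepsilon)))\mathrm{OPT}$ with probability $2/3$. It remains to rescale $\varepsilon$ by a logarithmic factor and to take $\alpha=4/3+\gamma/2$ or $\alpha=d$. □

The constant in $K$ depends on $\gamma$. Our proof of Lemma 10 shows that it exists but gives no explicit value.

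## 5 The Lower Bound

A node with equally likely locations $p$ and $q$ has cost function
$$f(c)=\tfrac12|p-q|+\tfrac12\operatorname{exc}(c;p,q).\tag{10}$$
So it behaves like an edge that must be covered by a center. We need to draw a large, well-connected graph in which every vertex has noticeable excess over every edge not containing it.

### 5.1 Drawing a Grid

A *grid graph* with $r$ axes is a Cartesian product of $r$ paths.

**Lemma 16.** *For every $\gamma>0$ there are constants $r$ and $c>0$ with the following property. For every sufficiently large $\nu$, one can construct in polynomial time a straight-line drawing of a grid graph with $r$ axes and $n\in[\nu,2\nu]$ vertices such that, with $\tau:=n^{-3/4-\gamma}$,*

(a) *each axis has at most $n^\gamma$ vertices, the drawing has diameter at most $n^\gamma$, and each edge has horizontal extent at least $c$;*

(b) *each vertex has excess at least $\tau$ over each edge not containing it;*

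(c) *each point of the plane has excess at most $\tau$ over at most $1/\tau$ edges.*

*Proof.* **The field.** Let $\mathbb K\subset\mathbb R$ be a totally real number field of degree $D$, with ring of integers $\mathcal O$. The fields $\mathbb Q(\cos(2\pi/p))$ for primes $p$ provide arbitrarily large $D$.

Let $\|a\|:=\sqrt{\operatorname{Tr}(a^2)}$ be the Euclidean norm of the vector of conjugates of $a$. Then $|a|\le\|a\|$, and both $\|ab\|$ and $|\operatorname{Tr}(ab)|$ are at most $\|a\|\|b\|$. The product of the conjugates of a nonzero $a\in\mathcal O$ is a nonzero integer. Hence
$$|a|\ge\|a\|^{-(D-1)}\qquad(a\in\mathcal O\setminus\{0\}),\tag{11}$$
and the same bound holds for each conjugate of $a$. In particular, $\|a\|\ge1$.

Fix integral bases of $\mathcal O$ and of its trace-zero sublattice. Let $\lfloor\cdot\rceil:\mathbb K\to\mathcal O$ denote coordinatewise rounding. Let $Q$ be an integer that is large in terms of these bases. Fix a number $m\ge2$ of levels. For a large integer $M$, put
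$$M_i:=M^{2^{m-i}},\qquad s_i:=(M_i/M_0)^{3D}M_0^{-3i}\qquad(0\le i\le m+1).$$
Then $M_i=M_{i+1}^2$, $s_0=1$, and
$$s_{i+1}=s_iM_{i+1}^{-3D}M_0^{-3},\qquad s_1s_i\le s_{i+1},\qquad s_{i+1}^2/s_i=M_0^{-3D-3i-6}.\tag{12}$$
Constants in this proof may depend on $\mathbb K$, $Q$ and $m$, but not on $M$.

**The vertices.** A vertex is a tuple $v=(\theta,c_0,\dots,c_{m-1})$.

- The element $\theta$ is $Q$ times an element of $\mathcal O$ with coordinates in $[0,M_0)$.
- Each $c_i$ is $Q$ times an element of the trace-zero sublattice with coordinates in $[0,M_{i+1}^3)$.

Two vertices are adjacent if they differ by one in a single coordinate. Let $\pi\in\{0,1\}$ be the parity of the sum of all coordinates. The number of vertices is
$$n=M_0^D(M_0/M)^{3(D-1)}=M_0^{4D-3-3(D-1)2^{-m}}.$$

Put $\theta_0:=\theta$. For $i<m$, define
$$u_i:=\frac{\theta_i}{2M_{i+1}},\qquad n_i:=\lfloor u_i/Q\rceil,\qquad\theta_{i+1}:=\theta_i-2M_{i+1}Qn_i,$$
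$$b_i:=c_i+n_i-Q\big\lfloor(M_{i+1}u_i^2+n_i)/Q\big\rceil.$$
Let $x_0:=Qn_0+\pi$, and let $x_i:=Qn_i$ for $0<i<m$. Finally, let $x_m:=0$ and $b_m:=\theta_m$. Draw $v$ at the point $(X,Y)$ with
$$X:=\sum_{i=0}^ms_ix_i,\qquad Y:=\theta X+\sum_{i=0}^ms_ib_i.$$

For $i<m$, there is a constant $C_1$ independent of $Q$ such that
$$\|x_i-u_i\|\le C_1Q,\qquad\|b_i-c_i+M_{i+1}u_i^2\|\le C_1Q,\qquad b_i\equiv n_i\pmod{Q\mathcal O}.\tag{13}$$
We require $Q\ge\max\{2,8C_1\}$. For all $i\le m$, we have $\|\theta_i\|=O(M_i)$, $\|x_i\|=O(M_{i+1})$ and $\|b_i\|=O(M_{i+1}^3)$.

For a second vertex $v'$, write $\Delta$ for its value minus that of $v$. If $i<m$ and $\Delta n_l=0$ for all $l<i$, then $\Delta\theta=\Delta\theta_i=2M_{i+1}\Delta u_i$. Therefore
$$\Delta\theta\,x_i'+\Delta b_i=M_{i+1}\Delta u_i\big(\Delta u_i+2(x_i'-u_i')\big)+\Delta c_i+O(1),\tag{14}$$
where the error is measured in $\|\cdot\|$.

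**The slope of an edge.** Let $vv^*$ be an edge, and put
$$\delta:=x_0^*-x_0,\qquad\zeta:=(\theta^*-\theta)x_0^*+b_0^*-b_0.$$
Both lie in $\mathcal O$. Since $\|\theta^*-\theta\|$ and $\|c_0^*-c_0\|$ are $O(1)$, (13) and (14) give $\|\delta\|,\|\zeta\|=O(1)$. The parities of the two ends differ, so $\delta\equiv\pm1\pmod{Q\mathcal O}$. By (11), $|\delta|=\Theta(1)$ and $\|\zeta/\delta\|=O(1)$. Moreover,
$$X^*-X=\delta+O(s_1M_0),\qquad Y^*-Y-\theta(X^*-X)=\zeta+O(s_1M_0).$$
So the edge has horizontal extent $\Theta(1)$ and slope
$$\theta+\zeta/\delta+O(s_1M_0).\tag{15}$$

**Separation.** Let $v'$ be a third vertex. Exchanging $v$ and $v^*$ if necessary, assume that $v'$ has the parity of $v$. Then
$$\Delta Y-(\theta+\zeta/\delta)\Delta X=\sum_{i=0}^ms_i\beta_i,\qquad\beta_i:=\Delta\theta\,x_i'+\Delta b_i-(\zeta/\delta)\Delta x_i.$$
For every $i$ we have $\delta\beta_i\in\mathcal O$ and $|\beta_i|=O(M_0^2)$.

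Suppose that $\Delta x_l=0$ for all $l<i$. Then $\Delta\theta=\Delta\theta_i$, so $\|\beta_i\|=O(M_{i+1}^3)$. We claim that $\beta_i=0$ then forces $\Delta x_i=0$.

This is trivial for $i=m$, so let $i<m$. Reducing $\delta\beta_i=0$ modulo $Q\mathcal O$ gives $\Delta n_i\in Q\mathcal O$. If $\Delta x_i\ne0$, it follows that $\|\Delta x_i\|\ge Q^2\ge8C_1Q$. By (13), $\|\Delta u_i\|\ge\frac34\|\Delta x_i\|$. Take traces in (14), and recall that $\operatorname{Tr}\Delta c_i=0$. For large $M$, we obtain
$$\operatorname{Tr}\beta_i\ge M_{i+1}\|\Delta u_i\|\big(\|\Delta u_i\|-2C_1Q\big)-O(\|\Delta x_i\|)\ge\tfrac38M_{i+1}\|\Delta x_i\|^2-O(\|\Delta x_i\|)>0.$$
This contradicts $\beta_i=0$ and proves the claim.

If all $\beta_i$ vanished, then all $\Delta x_i$ would vanish. This would give $\Delta\theta=\beta_m=0$ and then $\Delta c_i=\beta_i=0$ for all $i<m$, so that $v'=v$. Hence there is a first index $i$ with $\beta_i\ne0$.

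By the claim, $\Delta x_l=0$ for $l<i$. Thus $|\Delta X|=O(s_iM_0)$, and the two points are at distance $O(s_iM_0^2)$. Applying (11) to $\delta\beta_i$ gives, for large $M$,
$$|s_i\beta_i|\ge s_iM_{i+1}^{-3D}=s_{i+1}M_0^3.$$
The later terms sum to $O(s_{i+1}M_0^2)$. By (12), the error in (15) multiplied by $|\Delta X|$ is also $O(s_{i+1}M_0^2)$.

So $v'$ has vertical distance $\Omega(s_{i+1}M_0^3)$ from the line $vv^*$. The slope of that line is $O(M_0)$, so the Euclidean distance is $\Omega(s_{i+1}M_0^2)$. By Observation 3(b) and (12), the excess of $v'$ over the edge is at least
$$\Omega(M_0^2s_{i+1}^2/s_i)\ge\tau_0:=M_0^{-3D-3m-6}.$$

**Edges near a point.** Let a point $(X_o,Y_o)$ have excess at most $\tau_0\le s_1^2$ over an edge $vv^*$, where $v$ has parity $0$. The edge has length $O(M_0)$. By Observation 3(c) and (15),
$$Y_o=\theta X_o+b_0+(\zeta/\delta)(X_o-x_0)+O(s_1M_0^{3/2}).$$
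Fix $\theta$ and one of the $O(1)$ possible values of $\zeta/\delta$. This fixes $x_0$ and $b_0-c_0$, so $c_0$ is determined up to $O(s_1M_0^{3/2})$. By (11), distinct values of $c_0$ differ by at least $M_1^{-3D}=s_1M_0^3$. So $c_0$ is unique, and the number of such edges is
$$O\big(n/M_1^{3(D-1)}\big)=O(M_0^{5D/2})\le1/\tau_0.$$

**Parameters.** Choose first $m$ and then $D$ so large that $\tau_0\ge n^{-3/4-\gamma}$ and $M_0^2\le n^\gamma$. The axes have $O(M_0^{3/2})$ vertices and the drawing has diameter $O(M_0^{3/2})$. Thus (a), (b) and (c) hold. Since $n$ is a fixed power of $M$, we can choose $M$ with $n\in[\nu,2\nu]$. □

Every vertex has at least two neighbors. By (b) and Observation 3(a), distinct vertices are therefore at distance at least $\tau/2$.

### 5.2 The Reduction

We use the quasilinear PCP theorem with bounded occurrences, and a standard routing fact (see [1]).

**Lemma 17** ([9, 16]). *There is a constant $\eta>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to formulas with $m\operatorname{polylog}m$ clauses, three literals per clause and $O(1)$ occurrences per variable. Satisfiable formulas are mapped to satisfiable formulas. For an unsatisfiable input, every assignment violates at least an $\eta$-fraction of the output clauses.*

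**Lemma 18.** *Consider a multigraph of maximum degree $T$ on the vertices of the grid of Lemma 16. In polynomial time, its edges can be replaced by grid walks of positive length such that each vertex is visited $O(Tn^\gamma)$ times.*

*Proof.* Orient the edges. By König's edge-coloring theorem, they split into $T$ partial permutations, which we extend to permutations. By the same theorem, a permutation of a product $A\times B$ is a composition of three permutations, which change only the first, only the second and only the first coordinate. Recursion gives $2r-1$ phases, each moving tokens along lines of one axis. Each line carries at most $n^\gamma$ tokens per phase. Replace an empty walk by one step forth and back. □

Take a formula produced by Lemma 17, and let $\nu$ be its total number of variables and clauses. Fix a small $\gamma>0$ and take the drawing of Lemma 16.

**The graph.** We begin with the usual vertex cover construction. Every variable gets a 2-clique of literals. Every clause gets a triangle of occurrences. A *link* joins each occurrence to its literal.

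Place the cliques at distinct grid vertices and route the links by Lemma 18. For each intermediate visit of a walk, create a new 2-clique at the visited grid vertex. The link enters through one vertex of this clique and leaves through the other. Clique edges are called *short*. The remaining edges each follow one grid edge and are called *long*.

Put $k:=\sum_G(|G|-1)$, where $G$ ranges over all cliques. Call a vertex set *balanced* if it omits exactly one vertex of each clique.

A link with $j$ intermediate cliques has $j+1$ disjoint long edges. One vertex per intermediate clique suffices to complete their cover if and only if an end of the link is already chosen. Hence a satisfiable formula gives a balanced vertex cover.

Conversely, a balanced set defines an assignment, in which the chosen literals are true. For each violated clause, the link of its omitted occurrence has an uncovered long edge. So in the unsatisfiable case, every balanced set misses $\Omega(n)$ long edges.

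**The instance.** Let $\Lambda=\Theta(n^\gamma)$ be an integer that bounds the number of clique vertices, and the number of long edges, at each grid vertex. Put
$$\rho:=\tau/\Lambda^2,\qquad\tau':=\rho/\Lambda^{10},\qquad W:=\lceil\Lambda/\tau\rceil.$$
Number the clique vertices at a grid point $p$ by $j=1,2,\dots$, with each clique numbered consecutively. Place vertex $j$ at
$$p+\rho\,(j^2/\Lambda^4,\ j).$$
This point is within $2\tau/\Lambda$ of $p$.

Every edge becomes a node that is uniform on its two ends. Short edges have weight $W$ and long edges have weight $1$. Let $B_0:=\frac12\sum_ew_e|e|=O(n\Lambda^2)$. By (10),
$$\operatorname{cost}(C)=B_0+\tfrac12\mathcal E(C),\qquad\mathcal E(C):=\sum_ew_e\min_{c\in C}\operatorname{exc}(c;e).$$

### 5.3 Analysis of the Reduction

A point *hits* an edge if its excess over the edge is at most $\tau'$. The *zone* of a clique with numbers $j_1,\dots,j_2$ at the grid point $p$ is
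$$p+\rho\big([-2/\Lambda^2,2/\Lambda^2]\times(j_1-\tfrac12,j_2+\tfrac12)\big).$$
For large $n$, the zones are pairwise disjoint.

**Claim 19.** *For large $n$, the following hold.*

(a) *Hitting all edges of a clique $G$ requires at least $|G|-1$ points in its zone.*

(b) *All long edges hit by a point in the zone of $G$ share one end, and this end belongs to $G$.*

(c) *No point hits more than $W$ long edges.*

*Proof.* (a) By Observation 3(c), a point hitting a short edge is within $2\rho/\Lambda^5$ of it, and hence lies in the zone. A triangle has area $\rho^2/\Lambda^4$ and perimeter at most $5\rho$. Its inradius is thus at least $2\rho/(5\Lambda^4)$. Every point is at least this far from one of the sides, so no point hits all three.

(b) Suppose a point $o$ in a zone at $p$ hits a long edge $e$. By Observation 3(a), $p$ has excess $O(\tau/\Lambda)<\tau$ over the underlying grid edge. By Lemma 16(b), $e$ has an end $u$ at $p$.

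The first coordinate of $o-u$ is $O(\rho/\Lambda^2)$. The unit vector along $e$ has first coordinate $\Omega(1/\Lambda)$ in absolute value. If the heights of $o$ and $u$ differed by at least $\rho/2$, the angle between $o-u$ and $e$ would be $\Omega(1/\Lambda)$. Observation 3(b) would then give excess $\Omega(\rho/\Lambda^2)>\tau'$. So the heights differ by less than $\rho/2$. This determines $u$ and places it in $G$.

(c) A point hitting a long edge has excess at most $\tau$ over the underlying grid edge. Each grid edge carries at most $\Lambda$ long edges. Now apply Lemma 16(c). □

**Theorem 20.** *Assume Hypothesis 4, and let $\gamma_0\in(0,1)$. No bounded-error randomized algorithm computes a $(1+\varepsilon)$-approximation for planar probabilistic $k$-median in time*
$$2^{O(\varepsilon^{-4/3+\gamma_0})}N^{O(1)}.$$
*This holds for the continuous and the discrete version, even if all nodes have unit weight and two equally likely locations.*

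*Proof.* If the formula is satisfiable, a balanced vertex cover has cost $B_0$.

Suppose it is unsatisfiable. Let $C\subset\mathbb R^2$ be any set of at most $k$ centers, and write $\mathcal E:=\mathcal E(C)$. At most $\mathcal E/\tau'$ long edges and at most $\mathcal E/(W\tau')$ short edges are not hit.

Call a clique $G$ *deficient* if its zone has fewer than $|G|-1$ centers. By Claim 19(a), there are at most $\mathcal E/(W\tau')$ deficient cliques. In the zone of every other clique $G$, mark exactly $|G|-1$ centers. By the choice of $k$, at most $2\mathcal E/(W\tau')$ centers are unmarked. By Claim 19(c), they hit at most $2\mathcal E/\tau'$ long edges.

By Claim 19(b), some balanced set covers every long edge that is hit by a marked center. This set misses at most $3\mathcal E/\tau'$ long edges. Therefore $\mathcal E=\Omega(n\tau')$.

It follows that $\operatorname{cost}(C)\ge(1+3\varepsilon)B_0$ for some
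$$\varepsilon=\Omega(\tau'/\Lambda^2)=\Omega(n^{-3/4-15\gamma}).$$
Round the coordinates to $O(\log n)$ bits, and replace each weighted node by copies. The instance has polynomial size, and a $(1+\varepsilon)$-approximation still separates the two cases. For the discrete version, take the clique vertices as candidates.

Choose $\gamma$ so small that $(4/3-\gamma_0)(3/4+15\gamma)<1$. Since $n\le m\operatorname{polylog}m$, the assumed algorithm would contradict Hypothesis 4. □

## 6 Applications

Theorem 15 can be run on any planar $(k,\varepsilon)$-coreset in the sense of [14], for example one maintained over a data stream. For fixed $\varepsilon$, it extracts a $(1+O(\varepsilon))$-approximation in time polynomial in the size of the coreset, whatever the value of $k$. This replaces the enumeration of partitions in [14].

The drawing also shows that Theorem 11 is sharp, without any complexity assumption.

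**Corollary 21.** *Theorem 11 fails if $4/3$ is replaced by any smaller number.*

*Proof.* In the drawing of Lemma 16, some square of side $\lambda=c/4$ contains $\Omega(n^{1-2\gamma})$ vertices. Let $p$ be one of them and let $q$ be a neighbor of $p$. Then $|p-q|\ge4\lambda$, and every other vertex in the square has excess at least $\tau$ over $pq$. So every $\tau/(2\lambda)$-hub set contains all vertices of the square. Since $\tau=n^{-3/4-\gamma}$ and $\gamma$ is arbitrary, the claim follows. □

Finally, the separation from certain data extends to every fixed dimension when the candidates are given.

**Corollary 22.** *Assume Hypothesis 4, and let $d\ge3$ and $\gamma_0\in(0,1)$. Discrete probabilistic $k$-median in $\mathbb R^d$ has no bounded-error randomized $(1+\varepsilon)$-approximation with running time $2^{O(\varepsilon^{-(d-2/3)+\gamma_0})}N^{O(1)}$.*

*Proof.* Put $T:=\lfloor1/\tau\rfloor^{d-2}$, and choose the grid so that $\nu\le nT=O(\nu)$. Place at most $T$ of the original cliques at each grid vertex, and route the links by Lemma 18. For a suitable $\Lambda=\Theta(n^\gamma)$, the cliques at each grid vertex split into $T$ groups of at most $\Lambda$ vertices.

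Place each group in the first two coordinates as before. In the remaining coordinates, give the groups at a grid vertex distinct points of $(\tau\mathbb Z\cap[0,1))^{d-2}$. The candidates are the clique vertices.

We check that a candidate $u$ hits no edge $e$ that does not contain it.

- If $e$ is short, then $u$ is at distance $\Omega(\rho/\Lambda^4)$ from $e$, and Observation 3(c) applies.
- If $e$ is long and has an end $u'$ at the grid vertex of $u$, then $u-u'$ has length at least $\rho$ and first coordinate $O(\rho/\Lambda^2)$. The angle argument of Claim 19(b) applies.
- Otherwise, the planar projection of $u$ has excess at least $\tau/2$ over the projection of $e$. Let $a=\Omega(1)$ be the length of that projection, and let $b\le\sqrt d$ be the length of $e$ in the other coordinates. By Minkowski's inequality, the excess in $\mathbb R^d$ is at least $\sqrt{(a+\tau/2)^2+b^2}-\sqrt{a^2+b^2}=\Omega(\tau)$.

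So Claim 19 holds for candidates, with the vertex set of a clique as its zone. Now $B_0=O(\nu\Lambda^2)$, and the proof of Theorem 20 gives $\mathcal E=\Omega(\nu\tau')$ in the unsatisfiable case. We may again take $\varepsilon=\Theta(\tau\Lambda^{-14})$. Then
$$\nu=\Theta(n\tau^{-(d-2)})\ge\varepsilon^{-(d-2/3)+O(\gamma)},$$
and a small enough $\gamma$ completes the proof. □

We do not determine the exponent for $d\ge3$. Under Hypothesis 4, it lies in $[d-2/3,\,d]$ for the discrete version. For unrestricted centers in these dimensions, we prove only the upper bound $d$.

## References

[1] F. Annexstein and M. Baumslag. A unified approach to off-line permutation routing on parallel networks. In *Proceedings of the 2nd SPAA*, 1990.

[2] S. Arora, P. Raghavan, and S. Rao. Approximation schemes for Euclidean k-medians and related problems. In *Proceedings of the 30th STOC*, 1998.

[3] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33(3), 2004.

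[4] A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. arXiv:2409.07658, 2024.

[5] V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 68(6), 2021.

[6] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. In *Proceedings of the 42nd SoCG*, 2026. arXiv:2603.09846.

[7] G. Cormode and A. McGregor. Approximation algorithms for clustering uncertain data. In *Proceedings of the 27th PODS*, 2008.

[8] H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. In *Proceedings of the 26th SODA*, 2015.

[9] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[10] A. Driemel, J. Höckendorff, I. Psarros, C. Sohler, and D. Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.

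[11] Z. Hunter, C. Pohoata, J. Verstraëte, and S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879, 2026.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[13] S. G. Kolliopoulos and S. Rao. A nearly linear-time approximation scheme for the Euclidean k-median problem. *SIAM Journal on Computing*, 37(3), 2007.

[14] C. Lammersen, M. Schmidt, and C. Sohler. Probabilistic k-median clustering in data streams. CGL Technical Report No. 02.

[15] H. Le and S. Solomon. Truly optimal Euclidean spanners. arXiv:1904.12042, 2019.

[16] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3), 1991.

[17] C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.

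[18] D. Preiss. Differentiability of Lipschitz functions on Banach spaces. *Journal of Functional Analysis*, 91(2), 1990.
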